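# Asynchronous Computation of Exact Average Degree and Network Size with Unknown In-Degrees: Tight Message Bounds under Oblivious Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many messages the nodes of a strongly connected digraph need in order to compute its size $n$ and average degree $\bar d$ exactly and then stop. Links are reliable and first-in first-out, delays are unbounded, and nodes have no clocks. Each node has an identifier and can address its outgoing links separately, but it knows neither where they lead nor its in-degree. For randomized algorithms and delays fixed independently of the random bits, the worst-case expected cost is $\Theta(n^2\log 2\bar d)$ messages. Our algorithm uses $O(\log n)$-bit messages, needs no bound on the size or the diameter, and never errs. The lower bound allows arbitrarily long messages and any constant error probability below $1/2$. A deterministic variant sends $O(n^2\log^3 2\bar d)$ messages under arbitrary delays. If in-degrees are known, $O(n^2)$ messages suffice deterministically, improving the classical $O(nm)$ bound for unidirectional networks with $m$ links. Finally, without identifiers or known in-degrees, even the exact diameter does not make the task solvable.

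## I. Introduction

Many multi-agent algorithms take the network size, or an average of local quantities, as an input. The agents must then obtain this number exactly, and they must know when the computation is over. Both requirements are hard to meet when links are one-way and messages are short.

Rikos, Charalambous, Hadjicostis and Johansson [1] compute the exact size and average degree of an anonymous digraph with integer messages and distributed stopping. Their nodes merge randomly moving tokens and test convergence by max/min-consensus, using a known bound on the diameter. The method is synchronous, and they name fully asynchronous operation as a main open direction. The quantized averaging schemes in [2], [3] also proceed in synchronous steps. Round complexity in synchronous digraphs is studied in [4] for short messages and in [5] for anonymous dynamic networks. For asynchronous anonymous networks, [6] gives algorithms that stabilize without terminating.

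With bidirectional links and identifiers, asynchronous counting takes $O(m+n\log n)$ messages [7]. With one-way links, acknowledgments are unavailable. The best general bound known to us is that of Afek and Gafni [8]. They elect a leader and build spanning in- and out-trees, on which the nodes can be counted, with $O(nm)$ messages and $O(nm+n^2\log n)$ bits. On dense digraphs this is cubic. Broadcasting with termination in anonymous digraphs is treated in [9]. Quadratic lower bounds are known for deterministic anonymous rings [10], but they disappear when identifiers or random bits are available. We know of no matching bounds for general digraphs.

**Main Contributions.** We answer the asynchronous question of [1] for reliable links. Unless stated otherwise, nodes have identifiers and do not know their in-degrees.

- We give an algorithm with $O(\log n)$-bit messages that always stops with the exact size, the exact average degree, a leader and spanning trees. Under oblivious delays it sends $O(n^2\log 2\bar d)$ messages in expectation. A deterministic variant sends $O(n^2\log^3 2\bar d)$ messages under all delays (Theorem 1).
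- We prove a matching $\Omega(n^2\log 2\bar d)$ lower bound for the size, for the average degree and for leader election (Theorem 2). It allows unbounded messages, so quantization does not increase the order of the message count.
- With known in-degrees, our algorithm is deterministic and uses $O(n^2)$ messages and $O(n^2\log n)$ bits. This removes the term $nm$ from the bit bound of [8]. The remaining term is necessary in the worst case for deterministic construction of a spanning in-tree (Theorem 3).
- We show that the anonymous setting of [1] has no asynchronous solution, even if the diameter is known exactly (Theorem 4).

Several ingredients have earlier sources. Merging clusters along cycles goes back to [12] and is used in [8]. Our test that all links of a node stay inside a cluster is a threshold detection problem [15]. Its randomized form uses isolation by hashing [13], and its deterministic form adapts the hierarchical buffering of [14]. The lower bound builds on the adversary arguments for termination detection in [11] and for threshold monitoring in [16]. Theorem 4 uses the unrolling technique of [17], [18]. The main new device is to try only as many links at a time as a cluster has nodes, while keeping knowledge causally ordered. Every flood then costs $O(n)$ messages, however dense the digraph is.

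## II. Notation and Preliminaries

Logarithms are to base two.

**Graph-Theoretic Notions.** The network is a strongly connected digraph $\mathcal G_d=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and $m$ links, without loops or parallel links. Node $v$ has out-degree $d_v$, and $\bar d=m/n$. The outgoing links of $v$ are attached to *ports* $1,\dots,d_v$. The *head* of a port is the node to which it leads.

**Node Operation.** A node knows its out-degree and may send different messages on different ports. It initially knows neither the heads of its ports nor its in-degree. Nodes are event-driven and have no clocks. A node takes an initial step when it wakes, either spontaneously or just before its first message is delivered. Afterwards it takes one step for each message it receives. In a step it may toss finitely many fair coins, send finitely many nonempty messages, and produce an irrevocable output. At least one node wakes spontaneously.

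**Schedules.** Every message is delivered after a finite delay, and each link is first-in first-out (FIFO). A schedule is *oblivious* if the following are fixed before any coin is tossed:

- the spontaneous wake-up times;
- for each link, a nondecreasing function mapping the sending time of a message to its strictly later arrival time;
- an order on the links that breaks ties.

## III. Problem Formulation

We consider three problems.

**P1.** Every node outputs $m/n$ as a ratio of integers and halts. More generally, each node $v$ holds an integer $x_v$, and every node outputs $\sum_v x_v/n$.

**P2.** Every node outputs $n$ and halts.

**P3.** Exactly one node declares itself leader. Every other node outputs a port, and these ports form a spanning in-tree directed toward the leader.

The first requirement of P3 alone is called *leader election*. Costs count all messages sent on all links.

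## IV. Asynchronous Computation of Average Degree and Network Size

We make one assumption. Theorem 4 shows that a diameter bound cannot replace it.

**Assumption 1.** Nodes have distinct identifiers. The identifiers and the values $x_v$ have $O(\log n)$ bits.

We identify a node with its identifier. The algorithm permanently selects, or *pins*, at most $2n-2$ links. Their strongly connected components are the *clusters*. The members of a cluster take turns looking for a link that leaves it.

A node cannot tell a link that leaves its cluster from a slow link that stays inside. It therefore runs two procedures at once. A *census* tries to confirm that all its links stay inside. Meanwhile, a temporary set of ports, called its *window*, is used to search for a link that leaves.

**Logs.** Each node keeps a list of items, called its *log*. There are seven types.

| Item | Meaning |
|---|---|
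| LINK$(u,p,w)$ | $u$ has pinned port $p$, whose head is $w$ |
| DONE$(u;d_u,x_u)$ | all out-neighbors of $u$ lie in its cluster |
| POLL$(u,i;\text{parameters})$ | $u$ starts round $i$ of its census |
| ALARM$(u,i)$ | an awaited link of $u$ has been found |
| PING$(e)$ | event $e$ has occurred |
| ECHO$(e;u,p,w)$, HINT$(e;u,p,w)$ | port $p$ of $u$ leads to $w$ |

LINK, DONE and POLL items are *records*. PING, ECHO and HINT items are *signals*. The *name* of an item consists of its type and its fields before the semicolon, if there is one.

To *log* an item, node $v$ does nothing if that name is already present. Otherwise it appends the item and immediately sends it on every pinned port. If the item is a signal, $v$ also sends it on every port $p$ of its open window, tagged with $(v,p)$. To *create* an item is to log an item of one's own making. When $v$ pins a port, it first sends its entire log on that port, in order. Windows receive no such backlog.

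**Turns.** The *view* $C_v$ is the strongly connected component of $v$ in the digraph formed by its LINK records. Node $v$ is *active* if all of the following hold:

- it has not created its DONE record;
- no link in its log leaves $C_v$;
- it has logged DONE for every member of $C_v$ with a smaller identifier.

An active node holds a *turn*. The turn ends when the node creates a DONE or LINK record, called the *closing record* of the turn. The window is shut just before this happens.

---

**Algorithm 1** (operation of node $v$)

**Initialization.** Send HELLO$(v,p)$ on every port $p$. Set $R_v=d_v$ and apply the rules below.

**Iteration.** Store every HELLO received, log every item received, and apply the rules below.

1. If $v$ is active and has no turn in progress, start a turn on the set $C=C_v$ and start a census round.
2. To start its $i$-th round, counted over all its turns, $v$ creates POLL$(v,i;\cdot)$. The parameters include $R=R_v$.
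3. On logging POLL$(u,i;\cdot)$ with $u\in C_v$, *join* that round. Compute the breadth-first in-tree $T$ toward $u$ on the pinned links inside $C_v$, breaking ties by identifiers. Note whether a HELLO from $u$ has already arrived. Once all children in $T$ have reported, report to the parent how many nodes of the subtree noted one.
4. When the total for its own round arrives during the turn, set $R'=d_v-\text{total}$. If $R'=0$, end the turn by creating DONE$(v;d_v,x_v)$. Otherwise open the window $\{1,\dots,\min(d_v,|C|)\}$ if it is not yet open. Wait until the round is *complete* according to Algorithm 1A or 1B. Then set $R_v=R'$ and start the next round.
5. Opening a window and ending a turn are *events*. Immediately after each event, create PING$(e)$, where $e$ consists of $v$ and a fresh counter value.
6. On receiving PING$(e)$, new or not, with a tag $(u,p)$ such that $u\notin C_v$, create ECHO$(e;u,p,v)$.
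7. On logging ECHO$(e;u,p,w)$ for an event $e$ of $v$, create HINT$(e;u,p,w)$.
8. On logging HINT$(e;v,p,w)$ during a turn, with $w\notin C_v$, end the turn: pin port $p$ and create LINK$(v,p,w)$.
9. If every member of $C_v$ has a DONE record in the log, output and halt.

**Output.** The size is $|C_v|$, and the sums of $d_u$ and $x_u$ are read from the DONE records. The leader is the node with the smallest identifier. The spanning in- and out-trees are its breadth-first trees on the pinned links.

---

It remains to say when a round of $v$ is complete. In both variants, a HELLO from $v$ is *late for round $i$* if, when it arrives, round $i$ is the latest round of $v$ that the receiver has joined.

---

**Algorithm 1A** (randomized census)

1. At the start of the round, $v$ chooses a set $A$ of its ports and describes it in the POLL. Let $2R\le 2^j<4R$ and $b=\lceil\log d_v\rceil+2$. Choose $\alpha,\beta$ uniformly and independently in the field with $2^b$ elements. Put $p\in A$ if the first $j$ bits of $\alpha p+\beta$ are zero. Once $v$ has completed $d_v$ rounds, it instead takes $A$ to be all its ports.
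2. The reports also count the noted HELLOs whose port is in $A$.
3. A node that receives a HELLO$(v,p)$ that is late for round $i$, with $p\in A$, creates ALARM$(v,i)$.
4. The round is complete if all ports of $A$ were counted, or once $v$ has logged ALARM$(v,i)$.

**Algorithm 1B** (deterministic census)

1. Let $J=\lceil\log 2R\rceil$ and $\rho=R/(4J|C|)$. For $j\ge0$, a nonroot node of $T$ is a *$j$-station* if its depth is divisible by $2^j$ and its height is at least $2^j-1$. Its *quota* is $\rho2^j$ for the largest such $j$.
2. Each HELLO that is late for round $i$ creates a token of round $i$ at its receiver.
3. A nonroot node that holds at least its quota of these tokens passes all of them to its parent in one message, as a count.
4. The round is complete if $R'\le R/2$, or once $v$ has received at least $R/4$ of its tokens.

---

**Theorem 1.** *Let Assumption 1 hold. In every execution of Algorithm 1, with either census, all nodes halt and solve P1, P2 and P3. Every message has $O(\log n)$ bits. Moreover:*

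1. *With Algorithm 1A, the expected number of messages under every oblivious schedule is $O(n^2\log 2\bar d)$.*
2. *With Algorithm 1B, the number of messages under every schedule is $O(n^2\log^3 2\bar d)$.*
3. *If nodes know their in-degrees, a deterministic variant sends $O(n^2)$ messages under every schedule.*

*Proof.* See Appendix A.

**Remark 1.** Anonymous nodes that know a bound $N\ge n$ can draw identifiers of $\lceil\log(N^2/\gamma)\rceil$ random bits. These are distinct with probability at least $1-\gamma$. On that event Theorem 1 applies, and $N$ affects only the message length.

**Remark 2.** A log has up to $n$ times a polylogarithmic number of entries, in expectation for Algorithm 1A under an oblivious schedule. The algorithms of [1] and [8] use much less memory.

## V. Lower Bounds

The first result matches part 1 of Theorem 1. Its proof reveals the links of the network in batches. Before each batch, two distant parts of the network could each be about to receive half of the last unaccounted links. If both would stay nearly silent, nobody could safely stop.

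**Theorem 2.** *Let $d\ge2$ be a power of two, let $L\ge d$ be an integer, and let $\varepsilon<1/2$. Consider a randomized algorithm with identifiers, a designated leader and unbounded messages, in which in-degrees and heads are initially unknown. Suppose that the leader outputs the correct size with probability at least $1-\varepsilon$ on every strongly connected digraph with between $4L$ and $5L+1$ nodes, under every oblivious schedule.*

*Then there are a digraph with $n=5L+1$ and $d/5\le\bar d\le d$, and an oblivious schedule, under which the expected number of messages is at least*
$$\left(\tfrac12-\varepsilon\right)L^2\log d .$$

*The same holds with the average degree in place of the size. For leader election with error at most $1/9$ on all strongly connected digraphs, with no leader designated, the bound is $\frac19L^2\log d$.*

*Proof.* See Appendix B.

Thus, for $2\le d\le n$, the optimal expected cost of P1, P2 or P3 over digraphs with at most $n$ nodes and average degree at most $d$ is $\Theta(n^2\log d)$ under oblivious schedules. For P1 and P2, the lower bound holds even if the nodes know $n$ and the diameter to within a constant factor.

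The next result shows that part 3 of Theorem 1 has optimal worst-case bit cost for P3.

**Theorem 3.** *Every deterministic algorithm for P3 sends $\Omega(n^2\log n)$ bits on some digraph with at most $n$ nodes, even if nodes have identifiers and know their in-degrees and the size.*

*Proof.* See Appendix C.

The last result concerns the anonymous nodes of [1].

**Theorem 4.** *Suppose that nodes have no identifiers and no leader, do not know their in-degrees, and know that the diameter is exactly two. For every randomized algorithm and every $\gamma>0$, there are a digraph of diameter two and an oblivious schedule under which the algorithm solves P2 with probability less than $\gamma$. The same holds for P1.*

*Proof.* See Appendix D.

## VI. Conclusions and Future Directions

For nodes with identifiers and unknown in-degrees, exact asynchronous computation of the size or the average degree costs $\Theta(n^2\log 2\bar d)$ expected messages under oblivious delays. Messages of $O(\log n)$ bits attain this cost. For deterministic algorithms, and for delays that adapt to the coins, our bounds differ by a factor $O(\log^2 2\bar d)$.

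Closing that gap and reducing the memory are left open. Packet drops, the other direction named in [1], are not treated here.

## Appendix A: Proof of Theorem 1

We first establish four lemmas.

**Lemma 1.** *If node $w$ has logged a record $r$, then every name that precedes $r$ in the log of its creator also precedes $r$ in the log of $w$.*

*Proof.* Each record has one creator and travels only on pinned links. A pinned link carries the sender's whole log in order. Since links are FIFO, the claim passes to $w$ from the node from which $w$ first receives $r$. ∎

Let $\mathcal F$ be the family of all sets that have been clusters so far. Any two members are disjoint or nested, so $|\mathcal F|\le2n-1$. The pinned link that leaves a cluster while it is current is called its *exit*.

**Lemma 2.** *The following hold throughout every execution.*

*(a) Each cluster has at most one exit. A new cluster is formed by merging a cycle of clusters joined by their exits.*

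*(b) Every strongly connected component of the LINK records in a log belongs to $\mathcal F$, and that log contains all pinned links inside the component.*

*(c) Throughout a turn on $C$, the set $C$ is a current cluster without an exit and is the view of the turn's owner.*

*(d) If the sets of two turns intersect, the owner of the later turn has already logged the closing record of the earlier one when it starts.*

*Proof.* We use induction on the actions of the execution.

(a) The triples in ECHO and HINT items describe true links. By rule 8 and (c), a newly pinned link is therefore the first exit of a current cluster. This preserves (a). It also shows that the pinned links inside $C\in\mathcal F$ are exactly the exits of the members of $\mathcal F$ properly contained in $C$.

(b) The creator of the exit of $C$ had logged all pinned links inside $C$. By Lemma 1, so has every node that has logged this exit.

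Let $X$ be a component of a log with $|X|\ge2$, and let $C$ be the smallest member of $\mathcal F$ containing $X$. Then $X$ meets at least two of the clusters that were merged to form $C$. The only pinned links between those clusters are their exits, which form a single cycle. The log must contain all these exits, and hence all pinned links inside $C$. Thus $X=C$.

(c), (d) Suppose that $v$ starts a turn with view $C$. Consider an earlier turn $\tau$ on the same set $C$, owned by $u$.

We cannot have $u=v$, because either kind of closing record would prevent $v$ from being active with view $C$. We cannot have $u>v$, because $u$ would have logged a DONE record of $v$. Hence $u<v$, and $v$ has logged the DONE record of $u$. If $\tau$ had ended with a LINK, that link would precede this DONE record. By Lemma 1, $v$ would then have logged a link leaving $C$.

So every earlier turn on $C$ ended with a DONE record that $v$ has logged. In particular $C$ has no exit, and it is therefore still a current cluster.

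Now let $\tau$ be an earlier turn on $C'\subsetneq C$. By (b), $v$ has logged the exit of $C'$. This exit is the closing record of $\tau$ or of a later turn on $C'$. By the induction hypothesis and Lemma 1, $v$ has logged the closing record of $\tau$. This proves (d).

By (d), no other turn on $C$ starts before that of $v$ ends. So $C$ gains no exit during the turn, and (c) follows from (b). ∎

There are thus at most $2n-2$ pinned links. Each turn ends with a LINK or a DONE, or is in progress at a node without a DONE. Hence **there are at most $3n$ turns**.

**Lemma 3.** *Consider a round in a turn of $v$ on $C$. When a node logs its POLL, the component of $v$ in that node's log is $C$. Hence exactly the members of $C$ join the round, and they compute the same tree.*

*Proof.* By Lemmas 1 and 2(b), the log contains all pinned links inside $C$. A larger component would contain the exit of $C$. The POLL precedes the closing record of its turn. By Lemmas 1 and 2(d), it therefore precedes the exit of $C$ in every log that contains this exit. ∎

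A child forwards the POLL to its parent before it sends any report or token. The parent has therefore joined the round when these arrive.

For round $i$ of $v$, held on $C$, let $M_i$ be the set of ports of $v$ whose head either lies outside $C$ or has not received the HELLO when it joins the round. Clusters only grow, and the POLLs of $v$ are logged in order. Hence $M_{i+1}\subseteq M_i$.

The round returns $R'=|M_i|$. Its parameter is $R=|M|\ge1$, where $M\supseteq M_i$ is the corresponding set for the last completed round, or the set of all ports if there is none. Each turn has at most one round that is not completed.

Call a completed round *productive* if every later round $i'$ of $v$ has $|M_{i'}|\le3R/4$. Among any three productive rounds of $v$, the parameter of the third is at most $3/4$ of that of the first. So $v$ has $O(\log 2d_v)$ productive rounds. By concavity, the total over all nodes is $O(n\log 2\bar d)$.

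**Lemma 4.**

*(a) With Algorithm 1A, node $v$ completes at most $2d_v$ rounds. Under an oblivious schedule, the expected total number of rounds is $O(n\log 2\bar d)$.*

*(b) With Algorithm 1B, every completed round is productive. The tokens of all rounds of $v$ cause $O(n\log^3 2d_v)$ messages.*

*(c) Suppose that no message is in transit, no node has halted, and $v$ has a turn on $C$ in progress. Then its window is open and contains a port that leaves $C$.*

*Proof.* (a) When $A$ contains all ports, completing round $i$ requires an alarm, so $M_{i+1}\ne M_i$. Node $v$ therefore completes at most $d_v$ such rounds, and only after completing $d_v$ random ones. It remains to count the random rounds.

The first message on every link is a HELLO. Under an oblivious schedule, all wake-up times and the delivery order of the HELLOs are therefore independent of the coins.

Condition on the history before $A$ is drawn; this fixes $M$ and $C$. List the ports of $M$ that lead into $C$ in the delivery order of their HELLOs, followed by the ports that leave $C$. Call the round *lucky* if $A\cap M$ is a single port among the last $\lceil R/2\rceil$ in the list.

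Ports belong to $A$ pairwise independently, each with probability $\pi=2^{-j}\in(1/(4R),1/(2R)]$. For each $p\in M$,
$$\Pr[A\cap M=\{p\}]\ge\pi-(R-1)\pi^2\ge\frac1{8R}.$$
The round is thus lucky with probability at least $1/16$.

If a lucky round is completed, its single port was counted or raised the alarm. The HELLO on that port has reached $C$, and so have those on all earlier ports in the list. Fewer than $R/2$ ports remain missing, so the round is productive.

In every execution the number of lucky rounds is therefore at most $3n+O(n\log 2\bar d)$. The expected number of random rounds is at most $16$ times this bound.

(b) A completed round has $R'\le R/2$, or it has received at least $R/4$ tokens from distinct ports of $M_i$. In either case it is productive.

Let $s=|C|$. A token that has crossed $2^j-1$ links is at height at least $2^j-1$. Within $2^j-1$ further links it reaches a depth divisible by $2^j$. So after $2^{j+1}-2$ links it has visited a $j$-station or the root.

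Groups of tokens never split. The message that carries a token over its $\ell$-th link therefore contains at least $\max(1,\rho\ell/4)$ tokens. Dividing the cost of each message among its tokens, we charge each token at most
$$\sum_{\ell=1}^{s}\min\Big(1,\frac4{\rho\ell}\Big)=O(J/\rho)=O(nJ^2/R),$$
where we used $\rho s\le R$.

Round $i$ has at most $|M_i|-|M_{i+1}|$ tokens, with $M_{i+1}=\emptyset$ after the last round. Also $R\ge|M_i|$. Finally,
$$\sum_{i:\,M_i\ne\emptyset}\frac{|M_i|-|M_{i+1}|}{|M_i|}\le\sum_{k=1}^{d_v}\frac1k .$$
Together these give $O(n\log^3 2d_v)$ messages.

(c) All reports of the current round $i$ have arrived. The turn is still in progress, so $R'>0$ and the window is open.

Suppose that every port of $v$ leads into $C$. Then the HELLO on every port of $M_i$ was late for round $i$. With Algorithm 1A, either $A\cap M_i$ is empty or an alarm has reached $v$. In both cases the round would be complete.

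For Algorithm 1B, we bound the tokens still held. Each $j$-station is the top of a downward path of $2^j$ nodes, and for fixed $j$ these paths are disjoint. So there are at most $s/2^j$ such stations. A node can hold tokens only if its quota exceeds one, and at most $J$ values of $j$ satisfy $1/\rho<2^j\le s$. At most $J\rho s=R/4$ tokens are therefore held. Either $R'\le R/2$, or more than $R/4$ tokens have reached $v$. Again the round would be complete.

Hence some port of $v$ leaves $C$. If $d_v\le|C|$, the window contains every port. Otherwise it contains $|C|$ ports with distinct heads other than $v$, and one of these heads lies outside $C$. ∎

We now prove the theorem in four parts.

**Part I: Message count.** Each name crosses each pinned link at most once as part of the log, which costs at most $2n$ messages.

Suppose that a signal is sent through the window of a turn. It then precedes the closing record of that turn in the owner's log. By Lemmas 1 and 2(d), the owner of any later intersecting turn already has this name when its turn starts. That owner never sends it through its window. The windows crossed by one name thus belong to pairwise disjoint clusters, and together they have at most $n$ ports. So **each name costs at most $3n$ messages**.

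There are at most $3n$ LINK and DONE records. There are at most $6n$ events, each with at most three signal names. Each round adds at most two names and fewer than $n$ reports. The HELLOs cost $m<n^2$ messages. Apart from tokens, the total is
$$O\big(n^2+n\cdot(\text{number of rounds})\big).$$

Lemma 4 now gives the bounds in parts 1 and 2 of the theorem. For part 2 we use the concavity of $x\mapsto\log^3(8x)$ on $x\ge1$. Every execution is finite. All counters are $O(n)$, so messages have $O(\log n)$ bits.

**Part II: Some node halts.** Suppose that the execution ends with no message in transit and no node halted. All nodes are awake, because HELLOs are sent on all links. The members of each cluster have logged the same names.

A cluster without an exit has a member without a DONE record, since otherwise its members would have halted. The smallest such member is active.

Let $H$ consist of the pinned links and the links of the open windows. By Lemma 4(c), every cluster has a link of $H$ leaving it. Let $Z$ be a strongly connected component of $H$ that no link of $H$ leaves. It is a union of clusters. They cannot all have exits, because the exits would then form a cycle of distinct clusters. So some window link in $Z$ leaves the cluster of its tail.

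Let $e$ be the last event at a node of $Z$. After $e$, the pinned ports and windows in $Z$ do not change. The signals of $e$ therefore stay in $Z$. Once one of their names is created, it reaches every node of $Z$.

In particular, PING$(e)$ crosses a window link that leaves its cluster, so some ECHO$(e;\cdot)$ is created. The node at which $e$ occurred logs one version, say ECHO$(e;u,p,w)$, and creates the corresponding HINT. This HINT reaches $u$.

Node $u$ sent PING$(e)$ through its window. Its turn, on some cluster $C$, therefore lasts until the end of the execution. The window opened only after all members of $C$ had joined a round of this turn. If $w$ belonged to $C$, Lemma 3 would give $u\in C_w$, and $w$ would not have created the ECHO.

Hence $w\notin C$, and rule 8 makes $u$ end its turn. This is an event in $Z$ later than $e$, a contradiction.

**Part III: All nodes halt correctly.** Suppose that $w$ halts, and let $u\in C_w$. When $u$ created its DONE record, all its out-neighbors were in the cluster $C$ of its turn. By Lemma 1, $w$ has logged the pinned links inside $C$, so $C\subseteq C_w$. Thus no link of $\mathcal G_d$ leaves $C_w$, and strong connectivity gives $C_w=\mathcal V$.

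So $w$ knows every DONE record and every pinned link, and its output is correct. The pinned links now form a strongly connected spanning digraph. Every node, halted or not, has sent its whole log on its pinned ports. All nodes therefore obtain the same LINK and DONE records and halt.

**Part IV: Known in-degrees.** Use Algorithm 1A with $A$ always equal to the set of all ports. Let each node postpone all other incoming messages until it has received all its HELLOs. This only adds finite delays, so Parts II and III still apply.

No HELLO is ever late, so each turn has exactly one round. Part I gives $O(n^2)$ messages. ∎

## Appendix B: Proof of Theorem 2

**The digraphs.** Write $d=2^h$. Take a directed cycle $c_0,c_1,\dots,c_{4L-1}$, with leader $c_0$, and add a link from $c_0$ to $u_1$. The *chain nodes* $u_1,u_2,\dots$ have out-degree $d$. We say that port $p$ of a chain node *goes left* if its head is $c_p$, and *goes right* if its head is $c_{2L+p}$.

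The ports of $u_i$ are assigned in $h$ *moves*, starting from the interval $I=\{1,\dots,d\}$. Each move is given by one bit.

- For bit 0, the lower half of $I$ goes left, and $I$ becomes the upper half.
- For bit 1, the upper half of $I$ goes right, and $I$ becomes the lower half.

After $h$ moves, the remaining port leads to $u_{i+1}$, and the process continues there.

For a bit string $\sigma$ with $|\sigma|<(L+1)h$, the digraph $G_\sigma$ is obtained by playing $\sigma$ and then a *terminal move*. In that move, the lower half of $I$ goes left and the upper half goes right.

This digraph is strongly connected and has $i=\lfloor|\sigma|/h\rfloor+1$ chain nodes. Its size $4L+i$ and its average degree $(4L+1+id)/(4L+i)$ both increase strictly with $i$. We fix identifiers by position and attach a sequence of coins to each position.

**The schedule.** All nodes wake at time 0. A link with release time $r$ delivers a message sent at time $s$ at time $\max(s,r)+\delta$. Ties are broken by tail and port. The release times are as follows.

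- Links out of cycle nodes have release time 0.
- Links assigned by move $t$ have release time $2t-1$.
- The link from $u_i$ to $u_{i+1}$ has release time $2ih$.
- If $|\sigma|=t$, the left and right links of the terminal move have release times $2t+1$ and $2t+2$, respectively.

An *overrun* occurs if, at an integer time, a message is in transit on a link released before that time. Choose $\delta=1/(L^2h+2)$. The first overrun requires a causal chain of messages lasting a full time unit. It therefore implies that at least $L^2h$ messages are sent.

**Two nearly silent responses are unlikely.** Fix $\sigma$ of length $t<Lh$, and fix the coins. Until time $2t+1$, the cycle and the chain nodes of $G_\sigma$ behave identically in every $G_{\sigma'}$ for which $\sigma'$ extends $\sigma$. Indeed, the links on which these digraphs differ have delivered nothing.

From the state at that time, consider releasing only the left links of the next move, or only its right links. Call the resulting activity the *left* or *right response*. A response is *quiet* if the nodes involved send fewer than $L$ new messages before it dies out.

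Since $d\le L$, a quiet left response involves only $c_1,\dots,c_{2L-1}$. A quiet right response involves only $c_{2L+1},\dots,c_{4L-1}$.

Let $B_\sigma$ be the event that there is no overrun up to time $2t+1$ and both responses are quiet. Suppose that $B_\sigma$ occurs. In $G_\sigma$ the left response runs and dies out. It changes no node involved in the right response, which then runs unchanged and dies out too. All links have now been released and nothing is in transit. Node $c_0$ takes no step after time $2t+1$.

If $c_0$ has not output the answer for $G_\sigma$ by then, the algorithm fails on $G_\sigma$. If it has, the algorithm fails on $G_{\sigma0^h}$, which has one more chain node. Therefore
$$\Pr[B_\sigma]\le2\varepsilon. \tag{1}$$

**Counting messages.** Choose $\sigma$ uniformly from $\{0,1\}^{Lh}$, and fix $t<Lh$. Bit $t+1$ is independent of the earlier bits and of the coins. By (1), with probability at least $(1-2\varepsilon)/2$, either an overrun has occurred by time $2t+1$ or move $t+1$ triggers a response that is not quiet. Such a response sends at least $L$ messages before time $2t+2$.

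In every execution, the number of messages is at least $L$ times the number of indices $t$ for which one of these two things happens. Its expectation is thus at least $(\frac12-\varepsilon)L^2h$. Some fixed $\sigma$ attains this bound. Its digraph has $5L+1$ nodes and average degree between $d/5$ and $d$.

**Leader election.** Take two disjoint assignments of identifiers to the positions. An *open run* is the execution on $G_\sigma$ up to time $2|\sigma|+2$ in which only one half of the terminal move is released, at time $2|\sigma|+1$. For assignment $k\in\{1,2\}$, let $q_k$ be the largest probability, over all open runs, that some node declares itself leader.

Take the two maximizing digraphs. Redirect the unreleased ports of each to distinct cycle nodes of the other, and release them after both runs are over. The result is strongly connected and has two leaders with probability at least $q_1q_2$. Hence $q_1q_2\le1/9$, and one assignment has $q_k\le1/3$.

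Use that assignment. On $B_\sigma$, either $G_\sigma$ elects nobody, or some node declares itself leader in one of its two open runs. So $\Pr[B_\sigma]\le\frac19+\frac23=\frac79$. Using this in place of (1) gives $L^2h/9$ expected messages. ∎

## Appendix C: Proof of Theorem 3

A *block* is a directed path $a_1,\dots,a_{2k},u_1,\dots,u_k$, together with links from every $u_i$ to each of $a_1,\dots,a_k$. Take two blocks, and join $u_k$ of each to $a_1$ of the other. The size is $6k$.

Each $u_i$ has $k+1$ ports. Its *forward* port $\pi_i$ leads to $u_{i+1}$, or to the other block if $i=k$. Its other ports lead to $a_1,\dots,a_k$ in increasing order. Use the same vector $\pi\in\{1,\dots,k+1\}^k$ in both blocks. Fix the identifiers, and fix one execution for each $\pi$.

There is a block that avoids the leader for at least half of the vectors. Restrict attention to this block and these vectors. Every path from its node $a_1$ to the leader uses all its forward links, so each $u_i$ must output $\pi_i$.

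Fix $j\in\{k+1,\dots,2k\}$. The nodes $a_j,\dots,a_{2k},u_1,\dots,u_k$ have in-degree one, and their initial states do not depend on $\pi$. The behavior of each is therefore determined by the sequence of messages it receives.

Given the sequence received by $a_j$, we can simulate the path up to $u_1$ and read $\pi_1$ from its output. This tells us which of its messages go to $u_2$. We then read $\pi_2$, and so on. Thus $j$ and the sequence received by $a_j$ determine $\pi$.

There are at most $4^{B+1}$ sequences of nonempty messages with at most $B$ bits in total. If every vector has some $j$ whose sequence has at most $B$ bits, then
$$k\,4^{B+1}\ge(k+1)^k/2 .$$
So for some $\pi$, each of the $k$ links entering $a_{k+1},\dots,a_{2k}$ carries $\Omega(k\log k)$ bits. Take $k=\lfloor n/6\rfloor$. ∎

## Appendix D: Proof of Theorem 4

Run the algorithm on the bidirectional cycle with four nodes, which has diameter two and average degree two. Let all nodes wake at time 0, and let all delays equal one.

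If the success probability is zero, we are done. Otherwise there are a node $z$, an integer $t\ge1$ and finite prefixes of the four coin sequences under which $z$ outputs the answer for this cycle by time $t$.

Form a tree whose nodes are the walks of length at most $t$ that end at $z$. A walk starting at $y$ *imitates* $y$ and has two ports. If its length is positive, it is linked to the walk obtained by deleting its first link. This link uses the port that $y$ uses for the deleted link.

Take $k$ copies of the tree and two further nodes $g_1,g_2$. Every unused port $p\in\{1,2\}$ of a tree node leads to $g_p$. Each $g_p$ has a link to every other node. This digraph has diameter two. Its size $n$ exceeds four, and its average degree is $4-6/n>2$.

Wake all nodes at time 0. Delay the links out of $g_1$ and $g_2$ beyond time $t$. Give all other links delay one, and break ties at each tree node as at the node it imitates.

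With some probability $q>0$, independent of $k$, every node of a given copy draws the coin prefix of the node it imitates. By induction, a walk of length $j$ then behaves like that node up to time $t-j$. The root of the copy outputs the answer for the four-node cycle, which is wrong.

The copies toss independent coins. The success probability is therefore at most $(1-q)^k$, which is below $\gamma$ for large $k$. ∎
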